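# Dissipative differential inclusions on closed subsets of arbitrary Banach spaces, with applications to fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be any real Banach space, and let $F$ be an upper hemicontinuous dissipative map with non-empty bounded closed convex values, defined on a closed subset of $[a,b)\times E$. A tangency condition of Nagumo type is shown to be necessary and sufficient for the local solvability of $u'\in F(t,u)$ in each of three cases: the values of $F$ are weakly compact; $F$ is upper semicontinuous for the norm; or $F$ and its domain do not depend on $t$. Solutions are understood in a weak integrated sense. They are strong in the first case, and also when $E$ has the Radon–Nikodým property. In particular, Martin's existence theorem holds for demicontinuous fields in every Banach space. As an application, upper hemicontinuous, weakly inward pseudo-contractive maps with such values have non-expansive resolvents on every closed convex set.

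*2020 Mathematics Subject Classification.* Primary 34G25, 47H06; Secondary 47H04, 47H10.

*Key words and phrases.* Dissipative map, differential inclusion, tangency condition, upper hemicontinuity, pseudo-contractive map, fixed point.

## 1. Introduction

Our point of departure is the following theorem of Martin [15].

[MARTIN'S THEOREM]. *Let $X$ be a closed subset of a Banach space $E$, and let $f\colon[a,b)\times X\to E$ be a continuous map such that:*

(a) *For some constant $\omega$, $\langle w,f(t,x)-f(t,y)\rangle\le\omega\|x-y\|$ whenever $\|w\|=1$ and $\langle w,x-y\rangle=\|x-y\|$.*

(b) *$\liminf_{h\downarrow0}h^{-1}\operatorname{dist}(x+hf(t,x),X)=0$ for all $(t,x)$.*

*Then $u'=f(t,u)$ has exactly one local solution in $X$ for each initial condition.*

Here dissipativity takes the place of compactness. A similar exchange occurs in fixed point theory. From his minimax inequality Ky Fan [9] obtained fixed points of inward set-valued maps on compact convex sets, under a weak form of upper semicontinuity. Shih and Tan [20] used monotonicity to pass to non-compact sets and to weaker continuity assumptions, with pseudo-contractive maps $f$ as their application. This application stays in Hilbert space, where $I-f$ is monotone. In other spaces $I-f$ is only accretive, the sets occurring in the KKM argument are no longer convex, and one turns to Martin's theorem instead [6]. The price is norm continuity.

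Two ways of lowering this price are known. The first restricts the space. Demicontinuous fields were treated by Browder [3] in Hilbert space. Kato [12] developed the theory for spaces with uniformly convex dual, and in such spaces Hester and Morales [11] treated demicontinuous fields on closed sets; for set-valued maps see [7], §10. These arguments depend on uniform continuity of the duality map. The second way restricts the map: Bothe [2] admits every Banach space, but assumes norm upper semicontinuity and norm compact values. For continuous fields on time-dependent domains see [13], and for viability under compactness assumptions see [4].

In Theorem 2 we remove both restrictions. The space and the closed domain are arbitrary, and the map is upper hemicontinuous with bounded closed convex values. For autonomous problems nothing else is needed besides dissipativity and tangency. For time-dependent problems we require weakly compact values or norm upper semicontinuity. Semicontinuity is always meant jointly in $(t,x)$; merely measurable dependence on $t$ is not considered.

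The main tool is a differentiation theorem (Theorem 1) which applies to families of approximate trajectories before any limit curve is known to exist. Theorems 3 and 4 give the consequences for zeros and fixed points.

## 2. A differentiation theorem

Throughout, $E$ is a real Banach space with dual $E'$ and closed unit ball $B_E$. We give $\mathbb R\times E$ the maximum norm, write its points as $p=(t_p,x_p)$, and denote its closed balls by $B(p,r)$. If $t_p<t_q$, the pair $(p,q)$ has *duration* $t_q-t_p$ and *velocity*
$$V(p,q)=\frac{x_q-x_p}{t_q-t_p}.$$

In this section we fix $T>0$, $L\ge1$ and a closed set $Z\subset[0,T]\times E$. A *step* from $p$ is a pair $(p,q)$ of points of $Z$ with $t_p<t_q$ and $\|V(p,q)\|\le L$. A *system* is a set $\Sigma$ of steps containing steps of arbitrarily small duration from every $p\in Z$ with $t_p<T$.

A *$\Sigma$-chain* from $p_0$ to $p_\gamma$ is a family $(p_\alpha)_{\alpha\le\gamma}$, where $\gamma\ge1$ is a countable ordinal, such that $(p_\alpha,p_{\alpha+1})\in\Sigma$ for $\alpha<\gamma$, and $p_\beta=\lim_{\alpha<\beta}p_\alpha$ at limit ordinals. We then say that $\Sigma$ *joins* $p_0$ to $p_\gamma$. By transfinite induction, the increment of a Lipschitz function along a chain is the absolutely convergent sum of its increments along the steps. This applies in particular to $t$ and $x$. A statement about *all short chains* from $p$ refers to those whose duration is below some positive number depending on $p$.

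A system $\Sigma'$ is *derived* from $\Sigma$ if $\Sigma$ joins the ends of each step of $\Sigma'$. Replacing each step of a $\Sigma'$-chain by such a $\Sigma$-chain *unfolds* it into a $\Sigma$-chain.

The *time spent in* $S\subset Z$ by a chain is the total duration of those of its steps which start in $S$. For $t_p<T$, the *density* $d_\Sigma(S,p)$ is the lower limit of the proportion of time spent in $S$ by $\Sigma$-chains from $p$, as their duration tends to $0$. Chains with one step show that $d_\Sigma(S,p)>0$ implies $p\in S$.

**THEOREM 1.** *Let $\Sigma$ be a system with the following property:*

(W) *If $p_k\to p$ and $\Sigma$ joins each $p_k$ to $p$, then the sequence $V(p_k,p)$ has a weak cluster point in $E$.*

*Let $S\subset Z$ have positive density for $\Sigma$ at some point, and let $\varepsilon>0$. Then there are $p\in S$ with $t_p<T$, a vector $v\in E$ and a system $\Sigma'$ derived from $\Sigma$ such that $\|V(p,q)-v\|\le\varepsilon$ for the ends $q$ of all short $\Sigma'$-chains from $p$.*

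We first record an exhaustion lemma. A *cost* is a real function $c$ on $\Sigma$ with $|c(p,q)|\le C(t_q-t_p)$ for some $C$. The cost of a chain is the sum of the costs of its steps. The *rate* $c_*(p)$ is the lower limit of cost divided by duration, over chains from $p$ whose duration tends to $0$. Thus a density is a rate. For $0<\delta\le T-t_p$, let $\Omega_\Sigma(p,\delta)$ be the set of ends of $\Sigma$-chains from $p$ of duration less than $\delta$.

**LEMMA 1.** (i) *If $c_*<\kappa$ on $\{p\}\cup\Omega_\Sigma(p,\delta)$, then for each $h\in(0,\delta]$ there is a chain from $p$ of duration $h$ and cost at most $\kappa h$. In particular, there are chains from $p$ of every duration $h\in(0,T-t_p]$.*

(ii) *$c_*(p)\le\sup\{c_*(q):q\in\Omega_\Sigma(p,\delta)\}$.*

*Proof.* (i) Successively append chains whose cost is at most $\kappa$ times their duration and which do not pass the time $t_p+h$. At limit stages take the limit, which exists in $Z$ because speeds are at most $L$. Since times increase strictly, the process stops at a countable stage. It can stop only at the time $t_p+h$.

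(ii) Let $\kappa$ exceed the supremum and let $h<\delta$. Take a step from $p$ of duration $s<h$, and apply (i) from its end. This gives a chain of duration $h$ and cost at most $Cs+\kappa(h-s)$, where $s$ is as small as we please. □

We shall repeatedly choose points $p_k$ and numbers $\delta_k>0$ with
$$p_{k+1}\in\Omega_\Sigma(p_k,\delta_k),\qquad t_{p_{k+1}}+\delta_{k+1}\le t_{p_k}+\delta_k,\qquad \delta_k\to0.\tag{1}$$
The number $\delta_k$ is chosen after $p_k$ and may be arbitrarily small. The sequence then has a limit $p_\infty$, and $\Sigma$ joins $p_k$ to $p_\infty$ by a chain of duration at most $\delta_k$.

*Proof of Theorem 1.* Assume that the conclusion fails. We construct systems $\Sigma_k$, each derived from the preceding one, decreasing sets $S_k$, and points $p_k$ with $d_{\Sigma_k}(S_k,p_k)>0$. We start from $\Sigma$, $S$ and a point of positive density.

Suppose that $\Sigma_k,S_k,p_k$ are given, together with a small $\delta_k>0$ and a vector $v_k$ of norm at most $L$, both to be specified later. Put $\Omega=\Omega_{\Sigma_k}(p_k,\delta_k)$, and fix $\eta\in(0,1)$ with $8L\eta\le\varepsilon$.

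(i) By Lemma 1(ii), $\theta=\sup_{q\in\Omega}d_{\Sigma_k}(S_k,q)$ is positive. Choose $\theta'<\theta<\theta''$ with $\theta'\ge(1-\eta)\theta''$, and $p'\in\Omega$ with $d_{\Sigma_k}(S_k,p')>\theta'$. Note that $p'\in S_k$.

Define a system $\Sigma'$ as follows. Its steps from a point of $\Omega\cap S_k$ are the pairs joined by a $\Sigma_k$-chain which spends a proportion at most $\theta''$ of its time in $S_k$. From all other points we retain the steps of $\Sigma_k$.

A short $\Sigma'$-chain from $p'$ stays in $\Omega$. If it has duration $h$ and spends time $s$ in $S_k$, it unfolds into a $\Sigma_k$-chain which spends time at most $\theta''s$ in $S_k$. Hence $\theta'h\le\theta''s$, and so
$$\text{all short $\Sigma'$-chains from $p'$ spend a proportion at most $\eta$ of their time outside $S_k$.}\tag{2}$$

(ii) Put
$$g_k(q)=\|x_q-x_{p'}-(t_q-t_{p'})v_k\|.$$
Let $S_{k+1}$ consist of the points $q\in S_k$, $t_q<T$, such that along all short $\Sigma'$-chains from $q$ the increment of $g_k$ exceeds $\varepsilon/2$ times the duration. The steps of $\Sigma_{k+1}$ from a point of $S_k\setminus S_{k+1}$ are the pairs joined by $\Sigma'$ on which this increment is at most $\varepsilon/2$ times the duration. From all other points we retain the steps of $\Sigma'$. This defines a system. Steps from points outside $S_k$ are unchanged, so by unfolding, (2) holds for $\Sigma_{k+1}$ too.

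(iii) We claim that $d_{\Sigma_{k+1}}(S_{k+1},\cdot)$ is positive at some point $p_{k+1}\in\Omega$. Otherwise we obtain a system $\Sigma''$ by taking as steps from points of $\Omega$ the pairs joined by a $\Sigma_{k+1}$-chain which spends a proportion at most $\eta$ of its time in $S_{k+1}$, and retaining $\Sigma_{k+1}$ elsewhere.

A short $\Sigma''$-chain from $p'$ to $q$, of duration $h$, then unfolds into a $\Sigma_{k+1}$-chain which spends time at most $2\eta h$ outside $S_k\setminus S_{k+1}$. Along any step, $g_k$ increases by at most $2L$ times the duration. Therefore
$$g_k(q)\le\tfrac12\varepsilon h+4L\eta h\le\varepsilon h.$$
Thus $p'$, $v_k$ and $\Sigma''$ satisfy the conclusion of the theorem, contrary to our assumption. The claim follows.

(iv) We now specify $v_k$ and $\delta_k$. Write $u_m=V(p_m,p_{m+1})$. List all finitely supported rational probability vectors on $\{0,1,\dots\}$, with repetitions, as $\lambda^1,\lambda^2,\dots$, so that $\lambda^k$ is supported in $\{0,\dots,k-1\}$. Put $v_0=0$ and $v_k=\sum_m\lambda^k_mu_m$.

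For $m\ge1$ choose $\delta_m$ in accordance with (1), with $\delta_m\le(t_{p_m}-t_{p_{m-1}})/m$, and so small that each $g_k$ with $k<m$ increases by more than $\varepsilon/2$ times the duration along every $\Sigma_m$-chain from $p_m$ of duration at most $\delta_m$. This is possible because $p_m\in S_{k+1}$ and $\Sigma_m$ is derived from $\Sigma_{k+1}$.

Put $z_m=V(p_m,p_\infty)$. Then $\|z_m-u_m\|\le2L/(m+1)$. By (W), $(z_m)$ has a weak cluster point $z$, and $z$ lies in the closed convex hull of the $u_m$. Hence $\inf_k\|z-v_k\|=0$.

On the other hand, let $w_k$, with $\|w_k\|\le1$, be a functional norming the vector whose norm defines $g_k(p_\infty)$. Since $\Sigma_m$ joins $p_m$ to $p_\infty$, for $m>k$ we have
$$\frac\varepsilon2<\frac{g_k(p_\infty)-g_k(p_m)}{t_{p_\infty}-t_{p_m}}\le\langle w_k,z_m-v_k\rangle.$$
So $\|z-v_k\|\ge\varepsilon/2$ for every $k$, a contradiction. □

The choice of an almost extremal point in (i) is modelled on a familiar method of finding points of differentiability; see Preiss [18]. The next lemma is a Dini derivative argument, akin to Pták's lemma [19]. It converts information about arrival at a point into the possibility of leaving every point.

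**LEMMA 2.** *Let $\Sigma$ be a system and let $g\colon Z\to\mathbb R$ be Lipschitz. Assume that*
$$\limsup_k\frac{g(p)-g(p_k)}{t_p-t_{p_k}}\le0$$
*whenever $p_k\to p$ and $\Sigma$ joins each $p_k$ to $p$. Then, given $p\in Z$, $h\in(0,T-t_p]$ and $\eta>0$, there is a $\Sigma$-chain from $p$ of duration $h$ along which $g$ increases by at most $\eta h$.*

*Proof.* Let $c(p,q)=g(q)-g(p)$. By Lemma 1(i) it suffices to show that $c_*\le0$. Suppose that $c_*(p_0)>\kappa>0$. By Lemma 1(ii) we can choose a sequence (1) such that $c_*(p_k)>\kappa$, and such that every chain from $p_k$ of duration at most $\delta_k$ costs more than $\kappa$ times its duration. Then $g(p_\infty)-g(p_k)>\kappa(t_{p_\infty}-t_{p_k})$ for all $k$, contrary to the hypothesis. □

## 3. Differential inclusions

Let $Z$ be a relatively closed subset of $[a,b)\times E$, where $b\le\infty$, and let $F\colon Z\to2^E$ have non-empty bounded closed convex values. Put
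$$\sigma(p,w)=\sup_{v\in F(p)}\langle w,v\rangle\qquad(w\in E').$$
The map $F$ is *upper hemicontinuous* if each $\sigma(\cdot,w)$ is upper semicontinuous. For single-valued maps this is demicontinuity, that is, continuity from the norm topology to the weak topology. By the uniform boundedness principle, an upper hemicontinuous $F$ is locally bounded.

We call $F$ *$\omega$-dissipative*, where $\omega\in\mathbb R$, if
$$\|x-y-\lambda(v-v')\|\ge(1-\lambda\omega)\|x-y\|$$
for all $\lambda>0$, $(t,x),(t,y)\in Z$, $v\in F(t,x)$ and $v'\in F(t,y)$.

A *solution* issuing from $p\in Z$ is a continuous function $u$ on a non-degenerate interval with left end $t_p$, with $u(t_p)=x_p$ and graph in $Z$, such that
$$\langle w,u(t)-u(s)\rangle\le\int_s^t\sigma\big((r,u(r)),w\big)\,dr\qquad(s<t,\ w\in E').\tag{3}$$
Every solution is locally Lipschitz. Since the integrand is upper semicontinuous, $u'(t)\in F(t,u(t))$ wherever $u'(t)$ exists. The solution is *strong* if it is differentiable almost everywhere.

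**THEOREM 2.** *Let $F\colon Z\to2^E$ be upper hemicontinuous and $\omega$-dissipative, with non-empty bounded closed convex values. Assume at least one of the following:*

(a) *The values of $F$ are weakly compact.*

(b) *For each $p\in Z$ and $\eta>0$, $F(q)\subset F(p)+\eta B_E$ for all $q\in Z$ near $p$.*

(c) *$Z=[a,b)\times X$ and $F(t,x)$ does not depend on $t$.*

*Then a solution issues from every point of $Z$ if and only if the following tangency condition holds:*

(T) *For each $p\in Z$ and $\varepsilon>0$ there is $q\in Z$ with $0<t_q-t_p<\varepsilon$ and*
$$\operatorname{dist}\big(V(p,q),\operatorname{conv}F(Z\cap B(p,\varepsilon))\big)<\varepsilon.$$

*For any two solutions $u,\hat u$, the function $e^{-\omega t}\|u(t)-\hat u(t)\|$ is non-increasing. If* (a) *holds, or if $E$ has the Radon–Nikodým property, then every solution is strong.*

The proof requires three more lemmas. Put $g(t,x,y)=e^{-\omega t}\|x-y\|$.

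**LEMMA 3.** *Let $p=(t,x)$ and $q=(t,y)$ belong to $Z$.*

(i) *If $x\ne y$, there is $w\in E'$ with*
$$\|w\|=1,\qquad\langle w,x-y\rangle=\|x-y\|,\qquad\sigma(p,w)+\sigma(q,-w)\le\omega\|x-y\|.$$

(ii) *Let $p_k=(t_k,x_k)\to p$ and $q_k=(t_k,y_k)\to q$, with $t_k<t$. Assume that $\limsup\langle w,V(p_k,p)\rangle\le\sigma(p,w)$ for all $w\in E'$, and likewise for $q$. Then*
$$\limsup_k\frac{g(t,x,y)-g(t_k,x_k,y_k)}{t-t_k}\le0.$$

*Proof.* (i) Let $z=x-y$ and $v\in F(p)-F(q)$. Dissipativity, applied with $\lambda/(1+\lambda\omega)$, gives $\|z-\lambda(v-\omega z)\|\ge\|z\|$ for small $\lambda\ge0$. By convexity this holds for all $\lambda\ge0$. The vectors $z-\lambda(v-\omega z)$ form a convex set, and we separate it from the open ball of radius $\|z\|$ about $0$.

(ii) This is trivial if $x=y$. Otherwise take $w$ from (i) and use
$$\|x-y\|-\|x_k-y_k\|\le(t-t_k)\langle w,V(p_k,p)-V(q_k,q)\rangle.\qquad\square$$

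For the existence proof we assume (T), and we may suppose that $\omega\ge0$ and that the initial point is $o=(0,x_0)$. Choose $\rho\in(0,b)$ and $M$ so that $F(Z\cap B(o,\rho))\subset MB_E$. Put $L=M+1$ and $T=\min(1,\rho/(2L))$. We shall apply Section 2 to the closed set
$$Z_0=\{p\in Z:0\le t_p\le T,\ \|x_p-x_0\|\le Lt_p\}.$$
Write $K(p,h)=\operatorname{conv}F(Z\cap B(p,2Lh))$. Let $\Lambda$ be the set of pairs $(p,q)$ in $Z_0$, of duration $h>0$, such that
$$\operatorname{dist}(V(p,q),K(p,h))\le h.$$

These pairs are steps, and they form a system. Indeed, fix $p\in Z_0$ and $h\in(0,T-t_p]$. By (T), the steps $(q,r)$ in $Z_0$ whose velocity is within $h$ of $\operatorname{conv}F(Z\cap B(q,h))$ form a system. Take a chain of such steps from $p$ of duration $h$. Its velocity is an average of vectors in the closed convex set $\{v:\operatorname{dist}(v,K(p,h))\le h\}$, so its ends form a step of $\Lambda$.

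The same averaging shows that the ends of any $\Lambda$-chain form a step of $\Lambda$. Hence every system derived from $\Lambda$ is contained in $\Lambda$. By upper hemicontinuity,
$$(p_k,q_k)\in\Lambda,\quad p_k,q_k\to p\quad\Longrightarrow\quad\limsup_k\langle w,V(p_k,q_k)\rangle\le\sigma(p,w)\quad(w\in E').\tag{4}$$

**LEMMA 4.** *Let $\Sigma,\Sigma'\subset\Lambda$ be systems, let $(t,x),(t,y)\in Z_0$, and let $h\in(0,T-t]$ and $\eta>0$. Then $\Sigma$ joins $(t,x)$ to a point $(t+h,x')$, and $\Sigma'$ joins $(t,y)$ to a point $(t+h,y')$, such that*
$$g(t+h,x',y')\le g(t,x,y)+\eta h.$$

*Proof.* Consider the closed set $\{(t,x,y):(t,x),(t,y)\in Z_0\}$, with the maximum norm on $E\times E$. Take as steps the pairs whose two projections are joined by $\Sigma$ and $\Sigma'$, respectively. They form a system by Lemma 1(i). By (4) and Lemma 3(ii), Lemma 2 applies to $g$. □

Lemma 4 alone yields no convergence, since it does not say where the two chains end. We therefore call $p\in Z_0$, $t_p<T$, an *$\varepsilon$-thin point* if there are a system $\Sigma_p\subset\Lambda$ and $\delta_p>0$ such that, for each $h\le\delta_p$, the ends of the $\Sigma_p$-chains from $p$ of duration $h$ form a set of diameter at most $\varepsilon h$.

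**LEMMA 5.** *Assume* (a) *or* (b). *Let $N$ be the set of points of $Z_0$ which are not $\varepsilon$-thin. Then $d_\Sigma(N,\cdot)$ vanishes identically for every system $\Sigma\subset\Lambda$.*

*Proof.* Assume (a). In (4), every weak\* cluster point in $E''$ of the velocities belongs to $F(p)$, because $F(p)$ is weak\* closed and convex in $E''$. Thus $\Sigma$ has property (W). If $N$ had positive density somewhere, Theorem 1, applied with $\varepsilon/2$, would give an $\varepsilon$-thin point in $N$.

Assume (b). Write $d=d_\Sigma(N,\cdot)$ and suppose that $P=\{p:d(p)>0\}$ is non-empty. Fix $\eta\in(0,1/8)$ with $(6+16L)\eta\le\varepsilon$. Note that $q\mapsto\operatorname{dist}(v,F(q))$ is lower semicontinuous for each $v$.

(i) We first show, much as in Fort's theorem on points of continuity [10], that there are $p\in P$ and $\delta>0$ with
$$\operatorname{dist}(v,F(q))\le\eta\qquad\text{for all }v\in K(p,\delta),\ q\in P\cap\Omega_\Sigma(p,\delta).\tag{5}$$
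If not, we can choose a sequence (1) in $P$ and vectors $v_k\in K(p_k,\delta_k)$ with $\operatorname{dist}(v_k,F(p_{k+1}))>\eta$. We take $\delta_{k+1}$ so small that this inequality persists on $Z\cap B(p_{k+1},L\delta_{k+1})$. Then $\operatorname{dist}(v_k,F(p_\infty))>\eta$ for all $k$. This contradicts (b) and the convexity of $F(p_\infty)$.

Put $\Omega=\Omega_\Sigma(p,\delta)$, and let $A$ be the closure of $P\cap\Omega$. The inequality (5) extends to all $q\in A$.

(ii) By Lemma 1(ii), $\theta=\sup_\Omega d>0$. Choose $p'\in\Omega$ with $d(p')>(1-\eta)\theta$; then $p'\in N$. Let the steps of $\Sigma'$ from points of $\Omega$ be the pairs joined by a $\Sigma$-chain which spends a proportion at most $(1+\eta)\theta$ of its time in $N$, and retain $\Sigma$ elsewhere. We shall show that $\Sigma'$ makes $p'$ an $\varepsilon$-thin point.

Take $h$ so small that $t_{p'}+2h<t_p+\delta$, and that all $\Sigma$-chains from $p'$ of duration at most $2h$ spend a proportion at least $(1-\eta)\theta$ of their time in $N$. Let $q_1,q_2$ be the ends of two $\Sigma'$-chains from $p'$ of duration $h$. Unfold these into $\Sigma$-chains, each spending time at most $(1+\eta)\theta h$ in $N$.

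We prolong the two chains simultaneously for a time at most $\ell=8\eta h$, stopping as soon as both ends lie in $A$. If one end is outside $A$, then $d$ vanishes at all points of $\Omega$ near it. By Lemma 1(i), for small $s$ we can then prolong both chains by duration $s$, one spending time at most $\eta\theta s$ in $N$ and the other at most $(1+\eta)\theta s$. Repeat this transfinitely. If the whole time $\ell$ were used, addition of the times spent in $N$ would give
$$2(1-\eta)(h+\ell)\le2(1+\eta)h+(1+2\eta)\ell,$$
that is, $(1-4\eta)\ell\le4\eta h$. This is false. Hence the chains reach points $r_1,r_2\in A$ at a common time $t_{p'}+h'$, where $h\le h'<h+\ell<2h$.

(iii) We have $(p',r_i)\in\Lambda$ and $K(p',h')\subset K(p,\delta)$. So (5) gives $\operatorname{dist}(V(p',r_i),F(r_i))\le\eta+h'$. Put $D=\|x_{r_1}-x_{r_2}\|$, so that $D\le2Lh'$. By Lemma 3(i),
$$D\le h'(\omega D+2\eta+2h')\le6\eta h$$
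for all sufficiently small $h$. Thus $\|x_{q_1}-x_{q_2}\|\le6\eta h+2L\ell\le\varepsilon h$. So $p'$ is $\varepsilon$-thin, a contradiction. □

*Proof of Theorem 2.* We construct polygons $u_\varepsilon$ on $[0,T]$, starting at $o$, whose edges are steps of $\Lambda$ of duration at most $2\varepsilon$, and which are uniformly Cauchy as $\varepsilon\to0$.

*Cases* (a) *and* (b). Form a system as follows. From an $\varepsilon$-thin point $p$, take the pairs joined by $\Sigma_p$ with duration at most $\min(\varepsilon,\delta_p)$. From other points take the steps of $\Lambda$. By Lemmas 5 and 1(i), this system has a chain from $o$ of duration $T$ which spends time at most $\varepsilon$ in $N$. Keep finitely many of its steps from thin points, of total duration at least $T-2\varepsilon$, and merge each remaining stretch into one step of $\Lambda$.

We obtain vertices $o=p_0,p_1,\dots,p_n$, and we let $u_\varepsilon$ be the polygon through them. To a retained edge of duration $h_i$ attach the system $\Sigma_i=\Sigma_{p_i}$ and the number $e_i=\varepsilon h_i$. To a merged edge attach $\Sigma_i=\Lambda$ and $e_i=2Lh_i$. Then every $\Sigma_i$-chain from $p_i$ of duration $h_i$ ends within $e_i$ of $p_{i+1}$, and
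$$\sum_ie_i\le(1+4L)\varepsilon.$$

Consider two such polygons $u_\varepsilon,u_{\varepsilon'}$ and a time $t\le T$. Divide $[0,t]$ at the vertex times of both. Starting from $o$, move two points across the successive subintervals by Lemma 4, each point using the system attached to the current edge of its own polygon. Whenever a point completes an edge, replace it by the terminal vertex of that edge. For the $i$th edge of the first polygon this changes $g$ by at most $e_i$, and similarly for the second.

At time $t$ the two points are within $4L\varepsilon$ of $u_\varepsilon(t)$ and within $4L\varepsilon'$ of $u_{\varepsilon'}(t)$, respectively. Since $\eta$ in Lemma 4 is arbitrary,
$$\|u_\varepsilon(t)-u_{\varepsilon'}(t)\|\le\big(e^{\omega}(1+4L)+4L\big)(\varepsilon+\varepsilon').$$

*Case* (c). We run the implicit scheme of Crandall and Liggett [5] in a larger space, and derive an inequality of the kind introduced by Bénilan [1].

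Embed $E$ linearly and isometrically in a space $\ell^\infty(\Gamma)$. For small $\lambda>0$, the map $y-\lambda v\mapsto y$, where $y\in X$ and $v\in F(y)$, is well defined and has Lipschitz constant at most $(1-\lambda\omega)^{-1}$. Extend it coordinatewise, with the same constant, to a self-map $J_\lambda$ of $\ell^\infty(\Gamma)$. Put $U_n^\lambda=J_\lambda^nx_0$. Since $x_0=J_\lambda(x_0-\lambda v_0)$ for $v_0\in F(x_0)$, there is $C$ independent of $\lambda$ such that $\|U^\lambda_{n+1}-U^\lambda_n\|\le C\lambda$ for $n\lambda\le2$.

Letting $\lambda\to0$ along an ultrafilter, define
$$\tau(t,y)=\lim\|U^\lambda_{\lfloor t/\lambda\rfloor}-y\|\qquad(0\le t\le2,\ y\in E).$$
The convergence is uniform in $t$. The function $\tau$ is $C$-Lipschitz in $t$, is convex and $1$-Lipschitz in $y$, and satisfies
$$\tau(0,x_0)=0,\qquad\|y-z\|\le\tau(t,y)+\tau(t,z).\tag{6}$$

For $y\in X$, $v\in F(y)$ and $\mu>\lambda$, convexity of the norm gives
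$$(1-\lambda\omega)\|U^\lambda_{n+1}-y\|\le\|U^\lambda_n-y+\lambda v\|\le\|U^\lambda_n-y\|+\frac\lambda\mu\big(\|U^\lambda_n-y+\mu v\|-\|U^\lambda_n-y\|\big).$$
Fix $\varepsilon\le1$ and put $G(t,y)=\varepsilon^{-1}\int_t^{t+\varepsilon}\tau(r,y)\,dr$ for $0\le t\le1$. Its partial derivative $G_t$ is jointly continuous. Summing the last inequality over $[t,t+\varepsilon]$ and passing to the limit, we find
$$\beta:=G_t(t,y)-\omega G(t,y)\le\frac{G(t,y-\mu v)-G(t,y)}\mu\qquad(\mu>0,\ v\in F(y)).$$
Hence the convex set $\{(y-\mu v,\,G(t,y)+\mu\beta):\mu\ge0,\ v\in F(y)\}$ misses the interior of the epigraph of $G(t,\cdot)$. Separation yields a subgradient $w$ of $G(t,\cdot)$ at $y$ with $\beta+\sigma((t,y),w)\le0$.

Now let $p_k=(t_k,y_k)\to p=(t,y)$, with $(p_k,p)\in\Lambda$. Then
$$G(p)-G(p_k)\le\langle w,y-y_k\rangle+G(t,y_k)-G(t_k,y_k).$$
By (4), the upper limit of $(G(p)-G(p_k))/(t-t_k)$ is at most $\omega G(p)$. So Lemma 2 applies to $\Lambda$ and $e^{-\omega t}G$.

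Apply it with $\eta=\varepsilon$ on consecutive intervals of length at most $\varepsilon$. Since $G(o)\le C\varepsilon$, we obtain a polygon $u_\varepsilon$ at whose vertices $G\le e^\omega(C+1)\varepsilon$. As $|G-\tau|\le C\varepsilon$, it follows that $\tau(t,u_\varepsilon(t))=O(\varepsilon)$ uniformly in $t$. By (6), the polygons are uniformly Cauchy.

*Passage to the limit.* In all three cases let $u$ be the uniform limit of $u_{1/n}$. Its graph lies in the closed set $Z_0$. For all $r$ outside the countable set of vertex times, (4) gives
$$\limsup_n\langle w,u_{1/n}'(r)\rangle\le\sigma\big((r,u(r)),w\big).$$
The derivatives are bounded by $L$, so Fatou's lemma yields (3).

*The remaining assertions.* By (3), a difference quotient of a solution lies in the closed convex hull of the values of $F$ along the corresponding piece of its graph. Thus (T) is necessary.

For two solutions, (3) and Lemma 3(ii), with the original $\omega$, show that the upper left Dini derivative of $e^{-\omega t}\|u(t)-\hat u(t)\|$ is nowhere positive. This continuous function is therefore non-increasing.

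In a space with the Radon–Nikodým property, Lipschitz curves are differentiable almost everywhere. Finally, assume (a) and restrict a solution to a compact interval. The cluster point argument of Lemma 5 and Eberlein's theorem show that the union of the values of $F$ along its graph is relatively weakly compact. By Krein's theorem, so is the set of its difference quotients. The operator from $L^1$ to $E$ which sends the indicator of $[s,t]$ to $u(t)-u(s)$ is thus weakly compact. Every such operator is integration against a bounded Bochner measurable function (Dunford–Pettis–Phillips; see [8], Chapter III). Hence $u$ is differentiable almost everywhere. □

When $F=f$ is single-valued, condition (a) is automatic, and (T) follows from Martin's tangency condition. Thus continuity may be replaced by demicontinuity in Martin's theorem, in every Banach space. The solution then has weak derivative $f(t,u(t))$ everywhere, and this is a strong derivative almost everywhere.

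Some assumption is needed for strong solutions. Let $Z$ be the graph of the curve $u(t)=(n^{-1}\sin nt)_{n\ge1}$ in $c_0$, and let $F$ be constantly the unit ball. Then (b) and (T) hold, and dissipativity is trivial, but $u$ is nowhere differentiable. We do not know whether Theorem 2 remains true when none of (a), (b), (c) is assumed.

## 4. Fixed point theorems

For a closed set $X\subset E$ and $x\in X$, let
$$T_X(x)=\{v\in E:\liminf_{h\downarrow0}h^{-1}\operatorname{dist}(x+hv,X)=0\}.$$
If $X$ is convex, this is the closed convex cone generated by $X-x$. Maps on $X$ are regarded as maps on $[0,\infty)\times X$ which do not depend on $t$.

**THEOREM 3.** *Let $X$ be a non-empty closed subset of $E$. Let $F\colon X\to2^E$ be upper hemicontinuous and $\omega$-dissipative, with non-empty bounded closed convex values, and suppose that $F(x)\cap T_X(x)\ne\emptyset$ for every $x\in X$. Then the solutions exist on $[0,\infty)$ and define a semigroup $S(t)$ on $X$ with*
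$$\|S(t)x-S(t)y\|\le e^{\omega t}\|x-y\|.$$
*If $\omega<0$, there is exactly one $\hat x\in X$ with $0\in F(\hat x)$.*

*Proof.* Theorem 2(c) gives local existence, uniqueness and the estimate. In particular, $\|u(t+h)-u(t)\|\le e^{\omega t}\|u(h)-u(0)\|$. So a solution on a bounded interval is Lipschitz, has a limit in $X$ at the right end, and can be continued.

If $\omega<0$, the contraction $S(1)$ has a unique fixed point $\hat x$, which is then fixed by every $S(t)$. The constant solution gives $0\in F(\hat x)$. Uniqueness follows from dissipativity. □

Taking $X=E$ and $F(x)=z-x-A(x)$, we see that every upper hemicontinuous accretive map $A\colon E\to2^E$ with non-empty bounded closed convex values is $m$-accretive.

A map $f\colon X\to2^E$ is *pseudo-contractive* if
$$\|x-y\|\le\|(1+r)(x-y)-r(u-v)\|$$
for all $r>0$, $x,y\in X$, $u\in f(x)$ and $v\in f(y)$. For convex $X$, it is *weakly inward* if $f(x)$ meets $x+T_X(x)$ for every $x\in X$.

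**THEOREM 4.** *Let $X$ be a non-empty closed convex subset of $E$. Let $f\colon X\to2^E$ be upper hemicontinuous, pseudo-contractive and weakly inward, with non-empty bounded closed convex values.*

(i) *For each $z\in X$ and $r>0$ there is exactly one $y=R_rz\in X$ with $z\in(1+r)y-rf(y)$. The map $R_r$ is non-expansive and has the same fixed points as $f$.*

(ii) *Suppose that there are $x_0\in X$ and a bounded set $K$ such that $x_0+\lambda(x-x_0)\notin f(x)$ for all $x\in X\setminus K$ and $\lambda>1$. Then $\inf_{x\in X\cap K}\operatorname{dist}(x,f(x))=0$. If, in addition, every non-empty bounded closed convex subset of $X$ has the fixed point property for non-expansive maps, then $f$ has a fixed point.*

*Proof.* (i) The map $F(y)=z-y+r(f(y)-y)$ is upper hemicontinuous and $(-1)$-dissipative. Its value at $y$ meets $T_X(y)$, since this convex cone contains $z-y$. Theorem 3 provides a unique zero $R_rz$. Non-expansiveness of $R_r$ is the pseudo-contractive inequality, and $R_rz=z$ means $z\in f(z)$.

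(ii) Put $y_n=R_nx_0$. Then $u_n=x_0+(1+1/n)(y_n-x_0)$ belongs to $f(y_n)$. Hence $y_n\in K$ and $\|u_n-y_n\|\to0$. Pseudo-contractivity with $r=1$ gives
$$\|R_1y_n-y_n\|\le\|y_n-(2y_n-u_n)\|\to0.$$
For large $c$, the set $\{y\in X:\limsup_n\|y-y_n\|\le c\}$ is therefore non-empty, bounded, closed, convex and invariant under $R_1$. A fixed point of $R_1$ in this set is a fixed point of $f$. □

For bounded $X$ one may take $K=X$. For continuous single-valued maps, part (i) goes back to Deimling [6]; the condition in (ii) is of Leray–Schauder type, as in Morales [16]. The fixed point property required in (ii) holds in reflexive spaces with normal structure [14] and, according to the recent preprint [17], in all reflexive spaces. Theorem 4 admits set-valued maps in arbitrary Banach spaces, but its continuity assumption does not include the assumption of continuity along lines used in Hilbert space in [20].
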